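# Removing operator norms from algorithms for generalized split common null point problems in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezeora and Jackreece removed the operator norms from an algorithm of Reich and Tuyen by means of self-adaptive steps. We remove them from a whole class of algorithms at once. Take a solvable generalized split common null point problem and any deterministic algorithm that is designed for operators of norm at most one and handles output vectors only through linear combinations and inner products. Starting from arbitrary positive lower bounds for the norms, we answer each of its requests with at most three operator products. The resulting run is an exact run on one fixed problem with the same solution set and operators of norm at most one. Bounds on squared residuals lose only a factor $\pi$ against exact normalization, whatever the length of the chain.

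We also construct, during the run, one Hilbert norm in which a chain of bounded linear operators is an isometry up to a factor $\sqrt2$. If the chain has at most $b$ singular values above $\sigma\ge1$, then $q$ requests cost at most $2b+q\lceil4\sigma\rceil$ passes through the chain, and neither $b$ nor $\sigma$ need be known. For $\sigma\ge11$ this order is optimal among deterministic procedures. Both constructions use exact arithmetic, finite-dimensional auxiliary computations and growing storage. We show that no Krylov-type rule of bounded storage and degree can always produce even a nonexpansive mapping with the right fixed points.

*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 65F08, 90C25.

*Key words and phrases.* Operator norm, monotone operator, nonexpansive mapping, split common null point problem, transfer principle.

## 1. Introduction

The split feasibility problem of Censor and Elfving [9] asks for a point of a closed convex set $C$ that a bounded linear operator $T$ sends into a closed convex set $Q$. Byrne's CQ method [7],

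$$x_{n+1}=P_C\big(x_n-\gamma T^*(I-P_Q)Tx_n\big),\qquad 0<\gamma<2/\|T\|^2, \tag{1.1}$$

avoids matrix inversion but needs a bound for $\|T\|$. Replacing the two sets by the null sets of maximal monotone operators gives the split common null point problem [8].

Reich and Tuyen [21] extended this to a chain of real Hilbert spaces $H_1,\dots,H_N$, $N\ge2$, joined by bounded linear operators $T_i:H_i\to H_{i+1}$. Put

$$L_1=I,\qquad L_i=T_{i-1}\cdots T_1,\qquad Lx=(L_1x,\dots,L_Nx).$$

The general split problem (GP) asks for $x\in H_1$ such that each $L_ix$ solves a given problem in $H_i$. For maximal monotone operators $A_i$ on $H_i$, it becomes the generalized split common null point problem:

$$\text{find } x\in S:=\{x\in H_1:\ 0\in A_i(L_ix),\ i=1,\dots,N\}. \tag{1.2}$$

Problem (1.2) makes sense for arbitrary bounded operators $L_2,\dots,L_N$, and we allow this throughout.

The step sizes of Reich and Tuyen depend on the norms $\|T_i\|$. Ezeora and Jackreece [13] added an inertial term and used self-adaptive steps of the kind introduced by López et al. [18]. These steps are proportional to $\|r\|^2/\|L_i^*r\|^2$, where $r$ is the current residual. Norms and other unknown constants have been removed from many further methods by line searches, adaptive rules or variable scalings; see [19, 23, 25]. In these works a particular method is modified and then analysed afresh.

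Lemma 3.1 of [13] points to a different approach. It asserts that a step chosen without the norm defines a nonexpansive mapping, which would make existing fixed point theory directly applicable. Its condition on the step, however, depends on the pair of points being compared, and the self-adaptive mapping is in general not nonexpansive (Example 5.1). This leads to the following question.

> Can one obtain, without knowing the norms, the entire structure that knowledge of the norms provides, so that existing algorithms and their proofs apply unchanged?

We give a positive answer. Our results are as follows.

1. **Removing the norms from step sizes** (Theorem 3.3 and Corollary 3.4). Suppose that $S\ne\emptyset$ and that some positive lower bound for each $\|L_i\|$ is available. One nonzero product supplies such a bound. Any deterministic algorithm that is admissible in the sense of Definition 2.2 can then be run exactly on a simulated problem with operators of norm at most one. The space $H_1$, its norm, the operator $A_1$ and the set $S$ are unchanged. Projections remain projections, and proximal mappings remain proximal mappings. Squared residual bounds lose a factor $\pi$.

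2. **Removing the norms from convergence rates** (Theorem 3.6). For any (GP) with bounded linear links, we construct during the run a fixed Hilbert norm satisfying $\|Lx\|\le|x|\le\sqrt2\|Lx\|$. Large singular values are paid for once, according to their number and regardless of their size. For a solvable feasibility problem with bounded sets, this yields an inertial method whose $O(n^{-2})$ bound does not involve the operators (Corollary 4.2). When $T_1$ is compact, its $n$ iterations cost $6n+O(1)$ passes through the chain.

3. **Lower bounds** (Theorems 3.7 and 3.8). The cost of the second construction is of optimal order among deterministic procedures, in the range stated in the abstract. Moreover, no deterministic Krylov-type rule of bounded storage and degree achieves the nonexpansivity sought in [13].

We count products with the linear operators and evaluations of the resolvents of the $A_i$. Arithmetic is exact, finite-dimensional auxiliary computations are not counted, and the number of stored vectors grows linearly with the number of products.

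Several ideas come from earlier work. Kerger et al. [16] built a modified instance online in order to run convex optimization algorithms with inexact oracles. Their error grows with the number of queries, whereas our loss is constant and the solution set is preserved exactly. The operator in Lemma 3.1 has the form of a multilevel preconditioner. That lemma is a version, for arbitrary nested spaces and with an explicit constant, of the principle that an inverse estimate in a stronger norm bounds such an operator [5, 10].

Theorem 3.6(ii) combines deflation [22], the treatment of outlying eigenvalues in [1], symmetric backward errors [6], and the backward error minimization of Dereziński, Nakatsukasa and Rebrova [12]. What it adds is one perturbation that is exact for all adaptively chosen right-hand sides, together with the total cost bound. Large singular directions can also be removed by randomized preprocessing [14], and they are learned during the run by the algorithms for matrix games in [15]. Theorem 3.7 uses Nemirovsky's resisting oracle [20]; see [11] for lower bounds for a single system.

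Section 2 fixes the model and recalls known facts. Section 3 contains the main results, Section 4 their applications, and Section 5 a small example.

## 2. Preliminaries

We write $X=H_1$. For a maximal monotone operator $A$ and $\beta>0$, let $J^A_\beta=(I+\beta A)^{-1}$. For a nonempty closed convex set $C$, the normal cone operator $\partial i_C$ has resolvent $P_C$. The fixed point set of a mapping $U$ is denoted by $F(U)$.

**Definition 2.1.** A *stage* is a triple $(Y,T,A)$, where $Y$ is a real Hilbert space, $T:X\to Y$ is bounded and linear, and $A$ is maximal monotone on $Y$. Its *solution set* is $T^{-1}(A^{-1}0)$.

Thus (1.2) consists of $A_1$ and the stages $(H_i,L_i,A_i)$, $2\le i\le N$.

**Definition 2.2.** An algorithm is *admissible* if it is deterministic and treats each stage $(Y,T,A)$ as follows.

- It accesses the stage only through requests for $Tx$, $T^*y$ and $J_\beta^Ay$. Here $x\in X$ and $\beta>0$ are arbitrary, and $y$ is a linear combination of earlier answers lying in $Y$.
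- It handles vectors of $Y$ only by forming linear combinations and inner products.

There is no restriction on its operations in $X$ or on its use of $A_1$.

The CQ method and its usual cyclic, simultaneous, inertial, viscosity and hybrid projection variants are admissible. So are product space methods whose auxiliary variables start at zero.

The procedures below answer each request before seeing the next. The limiting objects in our theorems depend on the whole sequence of requests. They are needed only in the analysis, and no upper bound for an operator norm is ever computed.

**Lemma 2.3** (see [2]).

(i) *A monotone operator $A$ is maximal if and only if $I+A$ is onto. In that case $J_\beta^A$ and $I-J_\beta^A$ are firmly nonexpansive, and $F(J_\beta^A)=A^{-1}0$.*

(ii) *Every monotone operator has a maximal monotone extension. An explicit construction is given in [3].*

(iii) *The operators that are both maximal monotone and cyclically monotone are exactly the subdifferentials of proper lower semicontinuous convex functions.*

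(iv) *If finitely many firmly nonexpansive mappings have a common fixed point, then the fixed points of their composition are their common fixed points.*

**Lemma 2.4** ([17, 24]). *Let $U$ be a nonexpansive self-mapping of a Hilbert space with $F(U)\neq\emptyset$, and let*

$$x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Ux_n. \tag{2.1}$$

*Then $x_n\to P_{F(U)}x_0$ strongly, and $\|x_n-Ux_n\|\le 2\,d(x_0,F(U))/(n+1)$.*

**Lemma 2.5** ([4]; the proof is the same in any Hilbert space). *Let $\phi$ be convex with $1$-Lipschitz gradient, and let $x^*$ minimize $\phi$ over a closed convex set $C$. Put $w_1=x_0$, $t_1=1$ and*

$$x_n=P_C(w_n-\nabla\phi(w_n)),\quad t_{n+1}=\frac{1+\sqrt{1+4t_n^2}}2,\quad w_{n+1}=x_n+\frac{t_n-1}{t_{n+1}}(x_n-x_{n-1}). \tag{2.2}$$

*Then $\phi(x_n)-\phi(x^*)\le2\|x_0-x^*\|^2/(n+1)^2$ for $n\ge1$.*

## 3. Main contributions

The first lemma shows that a step size chosen for the directions seen so far can be kept on those directions forever, however large the operator turns out to be elsewhere.

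**Lemma 3.1.** *Let $T$ be a bounded linear operator from a Hilbert space into a Hilbert space $Y$, and put $K=TT^*$. Let $0=E_0\le E_1\le\cdots$ be orthogonal projections on $Y$ with strong limit $E_\infty$. Suppose that $\gamma_1\ge\gamma_2\ge\cdots\ge\gamma_*>0$ satisfy*

$$\pi\gamma_n\|KE_n\|\le1\quad(n\ge1),\qquad \pi\gamma_*\|K\|\le1.$$

*Then the operator*

$$M=\sum_{n\ge1}\gamma_n(E_n-E_{n-1})+\gamma_*(I-E_\infty) \tag{3.1}$$

*satisfies $T^*MT\le I$, or equivalently $K\le M^{-1}$.*

*Proof.* For $s>0$, let $E(s)$ be the spectral projection of $M$ for $[s,\infty)$. Then

$$\langle My,y\rangle=\int_0^\infty\|E(s)y\|^2\,ds .$$

If $s\le\gamma_*$, then $E(s)=I$. Otherwise $E(s)$ is the supremum of those $E_n$ for which $\gamma_n\ge s$, and is zero if there are none. In every case $\pi s\|KE(s)\|\le1$.

Put $W_s=I+\pi^2s^2K^2$ and $v=E(s)y$. Then $\langle W_sv,v\rangle\le2\|v\|^2$, and the Cauchy–Schwarz inequality gives

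$$\|v\|^4=\langle v,y\rangle^2\le\langle W_sv,v\rangle\langle W_s^{-1}y,y\rangle\le2\|v\|^2\langle W_s^{-1}y,y\rangle .$$

Hence $\|E(s)y\|^2\le2\langle W_s^{-1}y,y\rangle$.

Now take $y=Tx$. Let $G=T^*T$, and let $\nu$ be the spectral measure of $G$ at $x$. Since $T^*W_s^{-1}T=G(I+\pi^2s^2G^2)^{-1}$, Tonelli's theorem yields

$$\langle MTx,Tx\rangle\le\int\!\!\int_0^\infty\frac{2\lambda}{1+\pi^2s^2\lambda^2}\,ds\,d\nu(\lambda)=\nu\big((0,\infty)\big)\le\|x\|^2 .$$

The two forms of the conclusion both say that $\|M^{1/2}T\|\le1$. □

The usual self-adaptive ratio corresponds to $\|E_nKE_n\|$ in place of $\|KE_n\|$, and with that quantity no constant would work. Indeed, let $T:\mathbb R\to\mathbb R^d$ be given by $Tt=(t,\dots,t)$, and let $E_n$ project onto the first $n$ coordinates. Then $\|E_nKE_n\|=n$ for $n\le d$, and the choice $\gamma_n=c/n$ gives $T^*MT=c\sum_{n\le d}1/n$.

**Lemma 3.2.** *Let $A$ be maximal monotone on $Y$ with $Z=A^{-1}0\ne\emptyset$. Let $V\subset Y$ be a closed subspace with orthogonal projection $E$, and let $\Gamma\subset Gr(A)\cap(V\times V)$. There is a maximal monotone operator $B$ on $V$, constructed from $V$ and $\Gamma$ alone, such that*

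$$\Gamma\subset Gr(B),\qquad E(Z)\subset B^{-1}0 .$$

*If $A$ is known to be a normal cone operator, or a subdifferential, then $B$ can be chosen of the same kind.*

*Proof.* Put

$$D=\{z\in V:\ \langle a,z-p\rangle\le0\ \text{ for all }(p,a)\in\Gamma\}.$$

For $z\in Z$ and $(p,a)\in\Gamma$ we have $\langle a,Ez-p\rangle=\langle a,z-p\rangle\le0$, so $E(Z)\subset D$. The set $\Gamma\cup(D\times\{0\})$ is monotone. In the general case, let $B$ be a maximal monotone extension of it in $V$.

If $A=\partial i_Q$, then $Z=Q$, and every $(p,a)\in\Gamma$ has $p\in Q\cap V\subset D$. Thus $B=\partial i_D$ has the required properties.

If $A=\partial h$, use Rockafellar's construction. For $v\in V$, let $g(v)$ be the supremum of $0$ and of all sums

$$\sum_{j=1}^{m-1}\langle a_j,p_{j+1}-p_j\rangle+\langle a_m,v-p_m\rangle,\qquad m\ge1,\quad (p_j,a_j)\in\Gamma .$$

The subgradient inequality gives $0\le g(Ey)\le h(y)-\min h$ for all $y\in Y$. So $g$ is proper, convex and lower semicontinuous, vanishes on $E(Z)$, and is finite at $p$ whenever $(p,a)\in\Gamma$. Appending $(p,a)$ to a sum, or starting a sum with it, gives $g(v)\ge g(p)+\langle a,v-p\rangle$. Take $B=\partial g$. □

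We first treat a single stage $(Y,T,A)$ with $A^{-1}0\neq\emptyset$. Let $0<\tau\le\|T\|$. For instance, one may take $\tau=\|Tx\|/\|x\|$ for any $x$ with $Tx\ne0$. None of our bounds depends on $\tau$.

**Procedure A.** Put $K=TT^*$, $Y_0=\{0\}$, $\Gamma_0=\emptyset$ and $\gamma_0=1/(\pi\tau^2)$. The output vectors handed to the algorithm are step functions $f:(0,\gamma_0]\to Y$, with inner product $\int_0^{\gamma_0}\langle f(s),g(s)\rangle\,ds$.

After $n$ requests we have finite-dimensional subspaces $Y_0\subset\dots\subset Y_n$ with orthogonal projections $E_k$, finite sets $\Gamma_0\subset\dots\subset\Gamma_n\subset Gr(A)$, and numbers $\gamma_0\ge\dots\ge\gamma_n$. Let $B_k$ be the operator that Lemma 3.2 assigns to $(Y_k,\Gamma_k)$, and put $I_k=(\gamma_{k+1},\gamma_k]$.

Let $\mathcal S_n$ be the space of functions that take a constant value in $Y_k$ on each $I_k$, $k<n$, and a constant value in $Y_n$ on $(0,\gamma_n]$. These spaces increase with $n$, and all output vectors among the first $n$ answers will lie in $\mathcal S_n$. The $n$th request is processed in three steps.

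(a) *Collect information.*

- For a forward request at $x\in X$, compute $Tx$ and put $Y_n=Y_{n-1}+\mathbb R\,Tx$.
- For a resolvent request at $f\in\mathcal S_{n-1}$ with parameter $\beta$, let $y$ be the value of $f$ on $(0,\gamma_{n-1}]$. Compute $p=J_\beta^Ay$, and put $Y_n=Y_{n-1}+\mathbb Rp$ and $\Gamma_n=\Gamma_{n-1}\cup\{(p,(y-p)/\beta)\}$.
- For an adjoint request, collect nothing.

Objects that are not updated are carried over.

(b) *Update the step size.* With the convention $1/0=\infty$, put

$$\gamma_n=\min\Big\{\gamma_0,\ \frac1{\pi\|KE_n\|}\Big\}. \tag{3.2}$$

(c) *Answer.*

- The forward answer equals $E_kTx$ on $I_k$ for $k<n$, and $Tx$ on $(0,\gamma_n]$.
- The resolvent answer equals $J^{B_k}_\beta f(s)$ for $s\in I_k$, $k<n$, and $p$ on $(0,\gamma_n]$.
- The adjoint answer at $f$ is $T^*\int_0^{\gamma_0}f(s)\,ds$.

We store an orthonormal basis of $Y_n$ and its image under $K$, so (3.2) is a finite eigenvalue computation. Each request costs at most three products with $T$ or $T^*$. A resolvent request also costs one resolvent of $A$. The operators $B_k$ act on finite-dimensional spaces and require no further access to $T$ or $A$. In the normal cone case their resolvents are projections onto polyhedra.

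**Theorem 3.3.** *Let $A^{-1}0\ne\emptyset$ and $0<\tau\le\|T\|$. For every sequence of requests made by an admissible algorithm, there is a single stage $(\hat Y,\hat T,\hat A)$ for which all answers of Procedure A, and their inner products, are exact. It has the following properties.*

(i) $\|\hat T\|\le1$.

(ii) $\hat T^{-1}(\hat A^{-1}0)=T^{-1}(A^{-1}0)$.

(iii) *For all $x\in X$ and $\beta>0$,*

$$\|(I-J^A_\beta)Tx\|^2\le\pi\|T\|^2\,\|(I-J^{\hat A}_\beta)\hat Tx\|^2 . \tag{3.3}$$

(iv) *If $A$ is a normal cone operator, or a subdifferential, and the corresponding case of Lemma 3.2 is used, then $\hat A$ is of the same kind.*

If $\|T\|$ were known, dividing the inner product of $Y$ by $\|T\|^2$ would give these conclusions with $1$ in place of $\pi$.

*Proof.* A finite run can be continued by adjoint requests at zero, so we assume that the run is infinite. The proof has three steps.

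**Step 1: Construction of the stage.** Put $\gamma_*=1/(\pi\|T\|^2)$. By (3.2), $\gamma_\infty:=\lim\gamma_n\ge\gamma_*$. Let $Y_\infty$ be the closure of $\bigcup Y_n$, and let $B_\infty$ be given by Lemma 3.2 for $Y_\infty$ and $\bigcup\Gamma_n$. Define

$$I_\infty=(\gamma_*,\gamma_\infty],\qquad I_*=(0,\gamma_*],\qquad Y_*=Y,\qquad B_*=A .$$

The intervals $I_k$, $k\in\{0,1,2,\dots\}\cup\{\infty,*\}$, partition $(0,\gamma_0]$. Let $\omega_k$ be the length of $I_k$, and let $E_k$ be the projection onto $Y_k$. In what follows we keep only the indices with $\omega_k>0$. The index $*$ is among them.

Let $\hat Y$ be the Hilbert space of families $f=(f_k)$ with $f_k\in Y_k$ and $\|f\|^2=\sum\omega_k\|f_k\|^2<\infty$. Regarded as a space of functions on $(0,\gamma_0]$, it contains every $\mathcal S_n$ isometrically. For $x\in X$ and $f,g\in\hat Y$, define

$$\hat Tx=(E_kTx)_k,\qquad g\in\hat Af\iff g_k\in B_kf_k\ \text{ for all }k .$$

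Since $\sum\omega_k=\gamma_0$, the operator $\hat T$ is bounded, and $\hat T^*f=T^*\sum\omega_kf_k$.

The operator $\hat A$ is monotone. Fix $z\in A^{-1}0$. Then $(E_kz)_k\in\hat Y$, and

$$\|J_\beta^{B_k}f_k-E_kz\|\le\|f_k-E_kz\| .$$

Thus $(J_\beta^{B_k}f_k)_k\in\hat Y$ for every $f\in\hat Y$. By Lemma 2.3(i), $\hat A$ is maximal monotone, and its resolvents act coordinatewise.

**Step 2: The answers are exact.** For adjoint requests this is the formula for $\hat T^*$. Consider a forward or resolvent request with number $n$. On $I_k$ with $k<n$, the answer is correct by definition. The remaining intervals, including $I_\infty$ and $I_*$, partition $(0,\gamma_n]$. For their indices we have $Y_n\subset Y_k$ and $\Gamma_n\subset Gr(B_k)$. Hence $E_kTx=Tx$ for a forward request, and $J_\beta^{B_k}y=p$ for a resolvent request.

**Step 3: Properties (i)–(iv).** The operator $\sum\omega_kE_k$ equals $\gamma_nI$ on $Y_n\ominus Y_{n-1}$ and $\gamma_*I$ on $Y_\infty^\perp$. It is therefore the operator $M$ of (3.1), and Lemma 3.1 gives

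$$\|\hat Tx\|^2=\langle MTx,Tx\rangle\le\|x\|^2 .$$

This proves (i). The coordinate $*$ alone contributes $\gamma_*\|(I-J_\beta^A)Tx\|^2$ to $\|(I-J_\beta^{\hat A})\hat Tx\|^2$. This proves (iii) and one inclusion in (ii). Conversely, if $Tx\in A^{-1}0$, then $E_kTx\in B_k^{-1}0$ for all $k$ by Lemma 3.2.

If $B_k=\partial i_{D_k}$ for all $k$, then $J_1^{\hat A}$ is the projection onto $\{f\in\hat Y:f_k\in D_k\text{ for all }k\}$. So $\hat A$ is the normal cone operator of this set. If every $B_k$ is cyclically monotone, then so is $\hat A$, and Lemma 2.3(iii) applies. This proves (iv). □

Procedure A does not change $X$, so different stages can be treated independently.

**Corollary 3.4 (transfer principle).** *Suppose that $S\neq\emptyset$ and that numbers $0<\tau_i\le\|L_i\|$, $2\le i\le N$, are given. Run an admissible algorithm, answering its requests to each stage by a separate copy of Procedure A. Then the entire run coincides with the run of the same algorithm on one fixed problem*

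$$0\in A_1x,\qquad 0\in\hat A_i(\hat L_ix),\quad 2\le i\le N, \tag{3.4}$$

*which has solution set $S$ and satisfies $\|\hat L_i\|\le1$.*

*Consequently, every conclusion that holds for the algorithm on all solvable problems of the form (1.2) with $\|L_i\|\le1$ holds for this run. A bound for the $i$th squared residual of (3.4), multiplied by $\pi\|L_i\|^2$, bounds the $i$th squared residual of (1.2). The same statements hold within the classes of normal cone operators and of subdifferentials.*

*Proof.* Apply Theorem 3.3 to the requests received by each copy. An admissible algorithm is determined by its data in $X$, the answers lying in $X$, and the inner products of the other answers. By induction on the requests, the two runs coincide. □

Since (3.3) holds at every $x$, an error bound that estimates $d(x,S)$ by the residuals also passes from (1.2) to (3.4), with the corresponding rescaling.

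**Remark 3.5.** For any integer $p\ge1$, the factor $\pi$ can be replaced by $\pi^{1/p}$ at a cost of $2p+1$ products per request. Use

$$\gamma_0=\pi^{-1/p}\tau^{-2},\qquad \gamma_n=\min\{\gamma_0,(\pi\|K^pE_n\|)^{-1/p}\},\qquad \gamma_*=\pi^{-1/p}\|T\|^{-2}.$$

Lemma 3.1, applied to $K^{p/2}$ and the numbers $\gamma_n^p$, gives $K^p\le M^{-p}$. The Löwner–Heinz inequality then gives $K\le M^{-1}$, and the rest of the proof is unchanged.

Next we consider the general problem (GP), with no assumption of convexity or solvability. Here we leave the output problems untouched and change the norm of $X$. From now on, put

$$K=L^*L=\sum_{i=1}^NL_i^*L_i\ \ge I .$$

For a chain, a product with $K$ takes one *pass*, that is, one application of each $T_i$ and each $T_i^*$.

A bounded, positive and invertible operator $M$ on $X$ defines an equivalent inner product $(x,x')=\langle M^{-1}x,x'\rangle$, with norm $|\cdot|$. In this inner product the adjoint of $L_i$ is $ML_i^*$, and $(Ma,x)=\langle a,x\rangle$. Consider an algorithm that moves in $X$ along linear combinations of adjoint answers and measures only such displacements. To run it in the new norm, it suffices to answer requests $a\mapsto Ma$. The first problem is then treated as an output problem through $L_1:(X,|\cdot|)\to H_1$, and statements about nearest points refer to the new norm.

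For an integer $b\ge0$ and $\sigma\ge1$, we say that $K$ is *of type $(b,\sigma)$* if its spectral projection for $(\sigma^2,\infty)$ has rank at most $b$. In other words, $L$ has at most $b$ singular values above $\sigma$.

**Theorem 3.6.** *Let $K=L^*L\ge I$ be bounded and accessible only through products. There are deterministic procedures that answer any adaptively chosen requests $a_1,a_2,\ldots\in X$ by $Ma_1,Ma_2,\dots$, where $M$ is a single bounded, positive and invertible operator, with the following guarantees.*

(i) *With at most one product per request,*

$$\|Lx\|^2\le|x|^2\le\pi\|L\|^2\|x\|^2\qquad(x\in X).$$

(ii) *For any prescribed $\delta\in(0,1]$,*

$$\|Lx\|^2\le|x|^2\le(1+\delta)\|Lx\|^2\qquad(x\in X). \tag{3.5}$$

*For every $q$, and every $(b,\sigma)$ such that $K$ is of type $(b,\sigma)$, the first $q$ requests cost at most*

$$2b+q\big\lceil4\sigma/\sqrt\delta\,\big\rceil \tag{3.6}$$

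*products. The procedure does not use $b$, $\sigma$ or $q$.*

*Proof.* (i) Let $E_n$ project onto the span of $a_1,\dots,a_n$. Put

$$\gamma_n=\frac1{\pi\max\{1,\|KE_n\|\}},\qquad\gamma_*=\frac1{\pi\|L\|^2},$$

and define $M$ by (3.1). The vector $Ma_n=\sum_{k\le n}\gamma_k(E_k-E_{k-1})a_n$ can be computed at time $n$. Lemma 3.1 with $T=L^*$ gives $K\le M^{-1}\le\gamma_*^{-1}I$.

(ii) Put $\varepsilon=\delta/(2+\delta)\le1/3$. We solve the equations $(K+\Delta)m_j=a_j$ exactly, for one self-adjoint operator $\Delta$ with $\|\Delta\|\le\varepsilon$.

**Step 1: The procedure.** We maintain a finite-dimensional space $W$ on which $K$ is known. We also maintain a self-adjoint operator $\Delta'$, with $\|\Delta'\|\le\varepsilon$, that maps $W$ into itself and vanishes on $W^\perp$. Initially $W=\{0\}$. Write $\tilde K=K+\Delta'$. Since $K\ge I$,

$$(1-\varepsilon)K\le\tilde K\le(1+\varepsilon)K. \tag{3.7}$$

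For $y\in W^\perp$, let $\eta(y)\in W$ be the unique vector with $\tilde K(y+\eta(y))\perp W$, and put

$$\Sigma y=\tilde K(y+\eta(y)).$$

Thus $\Sigma$ is the Schur complement of $\tilde K$ on $W^\perp$. It is bounded and self-adjoint, and computing $\Sigma y$ takes the single product $Ky$. Moreover, $\Sigma\ge I$, because

$$\langle\Sigma y,y\rangle=\langle\tilde K(y+\eta(y)),y+\eta(y)\rangle\ge\|y\|^2+(1-\varepsilon)\|\eta(y)\|^2 .$$

Given the request $a_j$, find $m^0\in W$ with $r:=a_j-\tilde Km^0\perp W$. This takes no product. If $r=0$, put $m_j=m^0$ and $\Delta_j=0$. Otherwise let

$$V_0=\{0\},\qquad V_t=\operatorname{span}\{r,\Sigma r,\dots,\Sigma^{t-1}r\},$$

and find the first $t$ for which some $y\in V_t$ satisfies

$$\|r-\Sigma y\|\le\varepsilon\|y\|. \tag{3.8}$$

This is tested by minimizing the strictly convex quadratic $\|r-\Sigma y\|^2-\varepsilon^2\|y\|^2$ over $V_t$. Step 2 shows that such a $t$ exists. Necessarily $y\neq0$.

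Both $y$ and $\rho=r-\Sigma y$ lie in $V_{t+1}$. There is a self-adjoint operator $\Delta_j$ on $V_{t+1}$ with $\Delta_jy=\rho$ and $\|\Delta_j\|\le\varepsilon$: take $\|\rho\|/\|y\|$ times a suitable reflection, or times the identity. Extend it by zero to $V_{t+1}^\perp$, and put $m_j=m^0+y+\eta(y)$. Then

$$(\tilde K+\Delta_j)m_j=(a_j-r)+\Sigma y+\rho=a_j .$$

Replace $W$ by $W\oplus V_{t+1}$ and $\Delta'$ by $\Delta'+\Delta_j$. The request has cost at most $t+1$ products. In both cases the answer is $(1-\varepsilon)m_j$.

The operators $\Delta_j$ act on mutually orthogonal spaces. Hence $\Delta=\sum\Delta_j$ converges strongly and $\|\Delta\|\le\varepsilon$. Every later summand vanishes at $m_j$, so $(K+\Delta)m_j=a_j$ for all $j$. Put $M=(1-\varepsilon)(K+\Delta)^{-1}$. Inequality (3.7) also holds for $K+\Delta$, and $(1+\varepsilon)/(1-\varepsilon)=1+\delta$. This proves (3.5).

**Step 2: The cost of one request.** Let $\mu\ge1$, and let $\ell\ge\sqrt{2\mu/\varepsilon}$ be an integer. Suppose that (3.8) has no solution in $V_{t-1}$. Let $H$ be the compression of $\Sigma$ to $V_t$, and let $\theta_1,\dots,\theta_k$ be its eigenvalues greater than $\mu$. We claim that

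$$t+1\le\ell+k. \tag{3.9}$$

The Fejér kernel defines a polynomial $R_0$ of degree $\ell-1$ by

$$R_0(\mu\sin^2\varphi)=\frac{\sin^2(\ell\varphi)}{\ell^2\sin^2\varphi}.$$

It satisfies $R_0(0)=1$, and $0\le R_0(s)\le\mu/(\ell^2s)\le\varepsilon/(2s)$ on $[1,\mu]$. Define polynomials

$$R(s)=R_0(s)\prod_{i=1}^k(1-s/\theta_i),\qquad\psi(s)=\frac{1-R(s)}s .$$

At every eigenvalue $s$ of $H$ we have $s\ge1$ and $0\le R(s)\le\varepsilon/(2s)\le1/2$. Therefore $|R(s)|\le\varepsilon\psi(s)$, and so $\|R(H)r\|\le\varepsilon\|\psi(H)r\|$.

If (3.9) were false, then $\deg R=\ell-1+k\le t-1$. Polynomials of degree at most $t-1$ in $H$ and in $\Sigma$ agree on $r$. The vector $y=\psi(\Sigma)r\in V_{t-1}$ would then satisfy (3.8), a contradiction. This proves (3.9). Taking $\mu\ge\|\Sigma\|$, so that $k=0$, shows that the search terminates.

**Step 3: The total cost.** Let $K$ be of type $(b,\sigma)$, and choose

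$$\mu=2(1+\varepsilon)\sigma^2,\qquad\ell=\lceil4\sigma/\sqrt\delta\,\rceil .$$

Then $2\mu/\varepsilon=8\sigma^2(1+1/\delta)\le\ell^2$. Let $k_j$ be the number $k$ of Step 2 at the final value of $t$ for request $j$, with $k_j=0$ if $r=0$. By (3.9), it suffices to prove that $J:=\sum_{j\le q}k_j\le2b$.

For request $j$, let $G_j\subset V_t$ be the span of the eigenvectors of $H$ with eigenvalues greater than $\mu$. Put $F_j=\Sigma G_j\subset V_{t+1}$. Then $\dim F_j=k_j$, and the spaces $F_j$ are mutually orthogonal.

Let $f=\Sigma y$ with $y\in G_j$. From $\mu\|y\|^2\le\langle y,f\rangle$ we get $\|y\|\le\|f\|/\mu$. With $W$ and $\tilde K$ as they were at the start of the request, we have $f\perp W$ and $\tilde K^{-1}f=y+\eta(y)$. Using (3.7), we obtain

$$\langle K^{-1}f,f\rangle\le(1+\varepsilon)\langle\tilde K^{-1}f,f\rangle=(1+\varepsilon)\langle y,f\rangle\le\frac{\|f\|^2}{2\sigma^2}. \tag{3.10}$$

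Join orthonormal bases of $F_1,\dots,F_q$ into one orthonormal family $f_1,\dots,f_J$. Let $\Pi$ be the spectral projection of $K$ for $(\sigma^2,\infty)$. Since $K^{-1}\ge\sigma^{-2}(I-\Pi)$ and $\operatorname{rank}\Pi\le b$, (3.10) gives

$$\frac{J-b}{\sigma^2}\le\sum_{i=1}^J\langle K^{-1}f_i,f_i\rangle\le\frac J{2\sigma^2}.$$

Hence $J\le2b$. □

If the first link $T_1$ of a chain is compact, then so is $K-I$. Hence $K$ is of type $(b,5/4)$ for some finite $b$. With $\delta=1$, the cost is then at most $5q+2b$, however large those $b$ singular values are.

Finally, we prove two lower bounds. The first shows that, for $\delta=1$ and $\sigma\ge11$, the bound (3.6) is optimal up to an absolute constant.

**Theorem 3.7.** *Let $X$ be infinite-dimensional, and fix $b\ge0$, $\sigma\ge1$ and $q\ge1$. Consider a deterministic procedure that may apply $K$ to arbitrary vectors. Suppose that, for every bounded $K\ge I$ of type $(b,\sigma)$, its answers are values of an operator $M$ with $K\le M^{-1}\le2K$. Then for some such $K$ and some $q$ requests it uses at least*

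$$\max\{\lfloor b/5\rfloor,\ q\lfloor\sigma/11\rfloor\}$$

*products.*

*Proof.* Let $h\ge1$ be an integer and put $\lambda=25h^2$. A *block of length $n$* on orthonormal vectors $v_1,\dots,v_n$ is the operator

$$Dx=\lambda\sum_{i=1}^{n-1}\langle x,v_i-v_{i+1}\rangle(v_i-v_{i+1}).$$

It satisfies $0\le D\le4\lambda I$. Put

$$g_n=\langle(I+D)^{-1}v_1,v_1\rangle=\sup_{x\neq0}\frac{\langle x,v_1\rangle^2}{\|x\|^2+\langle Dx,x\rangle}.$$

The choice $x=\sum v_i$ gives $g_n\ge1/n$. Comparing $\langle x,v_1\rangle$ with the coordinate $\langle x,v_i\rangle$ of smallest modulus gives

$$|\langle x,v_1\rangle|\le\|x\|/\sqrt n+\sqrt{n/\lambda}\,\langle Dx,x\rangle^{1/2},$$

so $g_n\le1/n+n/\lambda$. In particular,

$$g_{5h}\le\frac2{5h}<\frac1{2h}\le\frac{g_h}2. \tag{3.11}$$

We build $K$ as the identity plus mutually orthogonal blocks. To start a block, choose a unit vector $v_1$ orthogonal to all vectors seen so far, and submit it as the request. When the procedure asks for its $i$th product during this request, with $i<5h$, choose $v_{i+1}$ orthogonal to all vectors seen so far, including the argument of that product. All later block vectors are chosen orthogonal to this argument too. Only the first $i$ terms of the current block then contribute to the product, and later blocks contribute nothing.

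Suppose that the procedure answers $m$ after at most $h-1$ products. The block can still be completed with length $h$ or with length $5h$. Correctness requires $g_n/2\le\langle m,v_1\rangle\le g_n$ for both lengths, which contradicts (3.11). So the request costs at least $h$ products, provided that both completions are of type $(b,\sigma)$. We then complete the block with length $5h$.

If $h=\lfloor b/5\rfloor\ge1$, use one block. Its rank is at most $b$, so the proviso holds. If $h=\lfloor\sigma/11\rfloor\ge1$, use a new block for each of the $q$ requests. Then $\|K\|\le1+100h^2\le\sigma^2$, so the proviso holds again. □

The second bound concerns storage. Consider stages with $A=\partial i_{\{0\}}$, whose solution set is $\ker T$, and put $G=T^*T$. A *Krylov-type rule of storage $m$ and degree $p$* is a deterministic rule with the following properties.

- It accesses $T$ only through products with $G$.
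- It starts with no stored vectors, and keeps at most $m$ vectors and any number of scalars between requests.
- On a request $x$, every vector that it forms, including its answer, lies in the span of the vectors $G^iv$, where $0\le i\le p$ and $v$ is $x$ or a stored vector.

The usual self-adaptive steps are rules of this kind.

**Theorem 3.8.** *For every Krylov-type rule of storage $m\ge0$ and degree $p\ge1$, there are a matrix $T$ with $\|T\|\ge1$ and $m+2$ requests whose answers are not values of any nonexpansive mapping with fixed point set $\ker T$.*

*Proof.* Suppose the contrary. On $\mathbb R^{m+1}\oplus\mathbb R^{p+1}$, let

$$G=I\oplus\operatorname{diag}(0,\Lambda,\dots,p\Lambda),\qquad T=G^{1/2},\qquad\Lambda>0 .$$

Submit the basis vectors $e_1,\dots,e_{m+1}$ of the first summand, and write the answers as $e_j-d_j$. This part of the run does not depend on $\Lambda$.

We have $d_j\in\operatorname{span}\{e_1,\dots,e_j\}$, $d_j\ne0$ and $\|e_j-d_j\|\le1$. Hence $\langle d_j,e_j\rangle>0$, and the $d_j$ are linearly independent. The stored vectors span a space $V\subset\mathbb R^{m+1}$ of dimension at most $m$. So some $d_j$ has distance $\eta>0$ from $V$.

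Now submit $x=e_j+z$, where $z\in\mathbb R^{p+1}$ has equal coordinates and $\|z\|=\eta/4$. The answer is $x-d$, where

$$d=\psi(1)e_j+v+\psi(G)z$$

for some $v\in V$ and some polynomial $\psi$ of degree at most $p$. Nonexpansivity gives $\|d-d_j\|\le2\|z\|=\eta/2$. Looking at the two summands separately, we obtain

$$|\psi(1)|\ge\eta/2,\qquad|\psi(i\Lambda)|\le2\sqrt{p+1}\quad(0\le i\le p).$$

Also $\|x-d-u\|\le\|x-u\|$ for all $u\in\ker T$. This forces $d\perp\ker T$, and hence $\psi(0)=0$. By Lagrange interpolation, the polynomial $s\mapsto\psi(\Lambda s)$ has coefficients bounded independently of $\Lambda$, and its constant term is zero. Therefore $\psi(1)\to0$ as $\Lambda\to\infty$, a contradiction. □

## 4. Applications

### 4.1. Generalized split common null point problem

Under the assumptions of Corollary 3.4, fix $\beta_i>0$ and put

$$U_i=I-\hat L_i^*(I-J_{\beta_i}^{\hat A_i})\hat L_i,\qquad U=J_{\beta_1}^{A_1}U_2\cdots U_N .$$

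This is the sweep of [13, 21], applied to the simulated problem with unit steps. Procedure A evaluates it without the operator norms.

**Corollary 4.1.** *Under the assumptions of Corollary 3.4, each $U_i$ is firmly nonexpansive, and $U$ is nonexpansive with $F(U)=S$. The sequence (2.1) converges strongly to $P_Sx_0$. If $y_{i,n}$ is the point at which $U_i$ is evaluated in computing $Ux_n$, then*

$$\sum_{i=2}^N\frac{\|(I-J^{A_i}_{\beta_i})L_iy_{i,n}\|^2}{\|L_i\|^2}\le\frac{4\pi\,d(x_0,S)^2}{n+1}.$$

*Proof.* Put $r_i(x)=(I-J_{\beta_i}^{\hat A_i})\hat L_ix$. By Lemma 2.3(i) and $\|\hat L_i\|\le1$,

$$\langle\hat L_i^*(r_i(x)-r_i(x')),x-x'\rangle\ge\|r_i(x)-r_i(x')\|^2\ge\|\hat L_i^*(r_i(x)-r_i(x'))\|^2 .$$

Thus $U_i$ is firmly nonexpansive. Taking $x'=\xi:=P_Sx_0$, we also get

$$\|U_ix-\xi\|^2\le\|x-\xi\|^2-\|r_i(x)\|^2. \tag{4.1}$$

Hence $F(U_i)$ is the solution set of the $i$th stage, and $F(U)=S$ by Lemma 2.3(iv). Lemma 2.4 gives strong convergence.

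Put $R=d(x_0,S)$. By induction, $\|x_n-\xi\|\le R$. Adding (4.1) along the sweep and using Lemma 2.4, we obtain

$$\sum_{i=2}^N\|r_i(y_{i,n})\|^2\le\|x_n-\xi\|^2-\|Ux_n-\xi\|^2\le2R\|x_n-Ux_n\|\le\frac{4R^2}{n+1}.$$

Now apply (3.3). □

### 4.2. Generalized split feasibility problem

Let $A_i=\partial i_{C_i}$ for nonempty closed convex sets $C_i$. The experiments in [13] measure progress by the case $N=3$ of

$$\mathrm{TOL}(x)=\frac1N\sum_{i=1}^Nd(L_ix,C_i)^2 .$$

In the next result the inertial parameters tend to one, and no condition is imposed on $\|x_n-x_{n-1}\|$.

**Corollary 4.2.** (i) *Under the assumptions of Corollary 3.4, write $\hat A_i=\partial i_{\hat C_i}$. Apply (2.2) with $C=C_1$ and*

$$\phi(x)=\frac1{2(N-1)}\sum_{i=2}^Nd(\hat L_ix,\hat C_i)^2 .$$

*Then, for $n\ge1$, we have $x_n\in C_1$ and*

$$\frac1{N-1}\sum_{i=2}^N\frac{d(L_ix_n,C_i)^2}{\|L_i\|^2}\le\frac{4\pi\,d(x_0,S)^2}{(n+1)^2}.$$

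(ii) *Suppose only that $\mathrm{TOL}$ has a minimizer $x^*$. In (2.2), replace the first formula by*

$$x_n=w_n-M\sum_{i=1}^NL_i^*(I-P_{C_i})L_iw_n,$$

*where $M$ is evaluated by Theorem 3.6(ii) with $\delta=1$. Then, for $n\ge1$,*

$$\mathrm{TOL}(x_n)-\mathrm{TOL}(x^*)\le\frac8{N(n+1)^2}\sum_{i=1}^N\|L_i(x_0-x^*)\|^2. \tag{4.2}$$

*In particular, if $S\neq\emptyset$, $x_0=0$, and every $C_i$ lies in the ball of radius $D$ about the origin, then*

$$\mathrm{TOL}(x_n)\le\frac{8D^2}{(n+1)^2}. \tag{4.3}$$

*For a chain with $K$ of type $(b,\sigma)$, the first $n$ iterations cost at most $2b+n(\lceil4\sigma\rceil+1)$ passes and $n$ projections onto each set.*

*Proof.* In (i), the gradient of $\phi$ is $1$-Lipschitz and $\phi$ vanishes on $S$. Apply Lemma 2.5 and (3.3).

In (ii), the operator $L$ has norm at most one on $(X,|\cdot|)$. Hence $\phi=\frac N2\mathrm{TOL}$ has a $1$-Lipschitz gradient in that space, namely $M\sum L_i^*(I-P_{C_i})L_i$. Lemma 2.5 with $C=X$, together with (3.5), gives (4.2). For $x^*\in S$ we have $\|L_ix^*\|\le D$, which gives (4.3). Each iteration takes one pass in addition to those counted in (3.6). □

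For comparison, consider the same inertial method with the scalar step $1/\|L\|^2$ and $x_0=0$. Lemma 2.5 gives the bound $4\|L\|^2\|x^*\|^2/(N(n+1)^2)$, and $\|L\|$ can grow exponentially with $N$ while $D$ stays fixed.

## 5. Numerical Example

**Example 5.1.** Let $X=Y=\mathbb R^2$, $T=\operatorname{diag}(1,2)$ and $A=\partial i_{\{0\}}$. We evaluate one step first at $x=(1,0)$ and then at $x'=(1,0.1)$.

The self-adaptive step $\|r\|^2/\|T^*r\|^2$, which is the midpoint of the interval allowed in [13], equals $1$ at $x$ and $26/29$ at $x'$.

Procedure A with $\tau=1$ uses the step $1/\pi$ at $x$. At $x'$ the explored space becomes $\mathbb R^2$, and (3.2) lowers the step to $1/(4\pi)$. The interval $(1/(4\pi),1/\pi]$ keeps the old space $\mathbb Re_1$ and the set $\{te_1:t\le0\}$. The image of $x'$ is therefore

$$x'-\frac3{4\pi}(1,0)-\frac1{4\pi}(1,0.4)=\Big(1-\frac1\pi\Big)x' .$$

**Table 1.** Images of the two points, rounded, and the factor by which their distance changes.

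| Rule | Image of $x$ | Image of $x'$ | Factor |
|---|---|---|---|
| Self-adaptive step | $(0,\,0)$ | $(0.103,\,-0.259)$ | 2.79 |
| Scalar steps $1/\pi$, then $1/(4\pi)$ | $(0.682,\,0)$ | $(0.920,\,0.068)$ | 2.48 |
| Procedure A | $(0.682,\,0)$ | $(0.682,\,0.068)$ | 0.68 |

The self-adaptive mapping is not nonexpansive. Lowering a scalar step when a larger singular value appears does not repair this. Procedure A succeeds because it keeps the earlier step on the earlier direction.

## 6. Conclusion

For admissible algorithms on solvable problems of the form (1.2), convergence theorems need only be proved for operators of norm at most one. Given any positive lower bounds for the norms, Procedure A transfers those theorems to unknown norms, with a factor $\pi$ in the squared residuals. If the norm of $H_1$ may be changed, the chain can be made nearly isometric at the cost (3.6), and bounds such as (4.3) no longer contain the operators.

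Both constructions store a growing number of vectors, and Theorem 3.8 shows that growing storage is unavoidable for nonexpansive Krylov-type rules of bounded degree. We have not determined the best constant for three products per request. Our arguments also do not transfer bounds in expectation for randomized algorithms, because the simulated problem would depend on their random choices.
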